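# Monte Carlo Non-Local Means: One Random Sample for All Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo non-local means (MCNLM) approximates the non-local means filter from a random subset of the reference patches. Chan, Zickler and Lu bounded its error probability at one noisy patch, fixed before the sample is drawn. We bound the probability that a single sample fails *anywhere* in a possibly infinite set of noisy patches. There are two main results. First, for every sampling pattern, this probability is at most $\exp\{-J+O(\sqrt{HJ})\}$, where $J$ is the smallest single-patch Chernoff exponent at bounded tilt. If the average similarity weight is at least $\mu$, the tolerance is $\varepsilon$, and no sampling probability is very small, then $H=O(\log\frac2\mu\log\frac2{\mu\varepsilon})$ for every patch dimension and database size. This order is optimal. Second, for uniform sampling we find the worst-case sample size, including its leading constant. For failure probability $\delta$, it is asymptotic to $\log\frac1{\mu\delta}\big/(\mu\psi(\varepsilon))$, where $\psi$ is explicit and $\psi(\varepsilon)\sim2\varepsilon^2$.

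## I. Introduction

### A. Background and Motivation

Non-local means (NLM) [2] filters a noisy patch $\mathbf y\in\mathbb R^d$ using reference patches $\mathbf x_1,\dots,\mathbf x_n$ with pixel values $x_1,\dots,x_n\in[0,1]$. After the bandwidth and the norm weights are absorbed into the coordinates, its output is

$$z(\mathbf y)=\frac{\sum_j w_j(\mathbf y)x_j}{\sum_j w_j(\mathbf y)},\qquad w_j(\mathbf y)=e^{-\|\mathbf y-\mathbf x_j\|^2/2}.\tag{1}$$

External databases can contain billions of patches. Chan, Zickler and Lu [1] therefore proposed MCNLM, which evaluates a random subset of the terms in (1). Their main result [1, Theorem 1] is a Bernstein-type error bound for an arbitrary sampling pattern and one fixed $\mathbf y$.

A sample is usually used more than once. The implementation in the supplement of [1], for instance, shares one uniform sample among all pixels. A union bound handles one image, but it weakens with each further image. It does not apply when the output is fed back into the filter, since later patches then depend on the sample.

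We therefore seek a bound that holds for all $\mathbf y$ at once. It should keep the single-patch exponent, and it should not deteriorate with $d$ or $n$.

### B. Related Work

Consider the patches whose average weight is at least $\mu$, and ask for error $\varepsilon$ with failure probability $\delta$. The known approaches fall into three groups.

*1. Bounds through the VC dimension.* Zheng and Phillips [3] studied uniform sampling for (1) over all such patches. The relative approximation theorem [4], [5], on which their analysis rests, has sample size

$$O\Big(\frac{d\log(1/\mu)+\log(1/\delta)}{\mu\varepsilon^2}\Big).\tag{2}$$

Sensitivity sampling [6], [7] replaces $1/\mu$ by a data-dependent quantity, but its VC form keeps the factor $d$.

*2. Dimension-free bounds.* Averaging in the Hilbert space of the kernel gives sample size $O(1/(\mu^2\varepsilon^2))$ for constant $\delta$. Cohen [8, Theorem 3.7] recently stated this bound for softmax attention, which has the form (1). Alishahi and Phillips [7] obtain dimension-free sensitivity bounds for regularized classification losses. General results for smooth losses [9] give relative error with extra logarithmic factors and non-sharp constants. Bousquet's inequality [10] keeps Bernstein's constants for a supremum, but it needs the expected supremum as an input.

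*3. Other algorithms.* Discrepancy-based coresets [11], [12], [8] have size about $\sqrt d/(\mu\varepsilon)$. Hashing [13] reduces the power of $1/\mu$ for a fixed query. Both preprocess the database. Our results concern the independent sampling of [1], and so do our optimality claims.

### C. Contributions

*1. A simultaneous bound for every sampling pattern.* Theorem 1 extends the main theorem of [1] from one patch to an arbitrary set of patches. It also replaces the Bernstein exponent by the Chernoff exponent. The only cost is a lower-order term, whose complexity parameter is shown to be optimal in Proposition 1.

*2. The sharp sample size for uniform sampling.* Theorem 2 removes the factor $d$ from (2) and identifies the leading constant. Its exponent, valid for all patches together, is more than four times the single-patch exponent of [1, Proposition 1].

The proof of Theorem 1 begins with the entropy chain rule, as in Marton's method [14] and in the spirit of the mean-field bounds of [15]. It then uses Gaussian perturbation and a logarithmic influence function, two devices from PAC-Bayesian analysis [16], [17]. The proof of Theorem 2 writes the Gaussian kernel as the square of another kernel, as in [18], and applies the trace method of [19], [20].

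Section II fixes the setting, Section III states the bounds, and Section IV applies them to the design of sampling patterns. The proofs are in the Appendix.

## II. Monte Carlo Non-Local Means

**Notation.** The letter $C$ denotes a sufficiently large absolute constant, which may change between statements. Logarithms are natural, and $\mathrm{kl}(q\|p)$ is the relative entropy between Bernoulli laws. We assume no relation between the value $x_j$ and the patch $\mathbf x_j$. Any values can be realized in the model of [1] by a center pixel that has zero weight in the patch norm.

### A. The Sampling Process

A *sampling pattern* is a vector $\mathbf p\in(0,1]^n$. Patch $j$ is selected when $I_j=1$, where the $I_j$ are independent Bernoulli($p_j$) variables. We write

$$\xi=\frac1n\sum_jp_j,\qquad k=n\xi,\qquad p_{\min}=\min_jp_j.$$

Thus $k$ is the expected sample size. The sample is drawn once and used for every $\mathbf y$.

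### B. The Estimator

The MCNLM estimate and the average weight are

$$Z(\mathbf y)=\frac{\sum_j w_j(\mathbf y)x_jI_j/p_j}{\sum_j w_j(\mathbf y)I_j/p_j},\qquad \mu_B(\mathbf y)=\frac1n\sum_jw_j(\mathbf y).$$

Fix $0<\varepsilon\le1$. We say that the sample *fails at* $\mathbf y$ if it is empty or if $|Z(\mathbf y)-z(\mathbf y)|>\varepsilon$. For $\mathcal Y\subseteq\mathbb R^d$, let $P_{\rm err}(\mathcal Y)$ be the probability that it fails at some $\mathbf y\in\mathcal Y$.

## III. Performance Analysis

### A. Large Deviations Bounds for One Patch

For a patch $\mathbf y$ and a sign $s\in\{-1,1\}$, put

$$\alpha_j=w_j(\mathbf y)\big(s(x_j-z(\mathbf y))-\varepsilon\big),\qquad\text{so that}\quad\sum_j\alpha_j=-n\mu_B(\mathbf y)\varepsilon .$$

If the sample fails at $\mathbf y$, then for one of the two signs

$$\sum_j\alpha_jI_j/p_j\ge0.\tag{3}$$

The cumulant generating function of this sum, and the largest size of its random terms, are

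$$G(\theta)=\sum_j\log\big(1-p_j+p_je^{\theta\alpha_j/p_j}\big),\qquad M=\max_{j:\,p_j<1}\frac{|\alpha_j|}{p_j},$$

where an empty maximum is zero. For $T\ge1$, define the *Chernoff exponent with tilt at most $T$* by

$$J_T(\mathbf y)=\min_{s=\pm1}\ \sup\{-G(\theta):\ \theta\ge0,\ \theta M\le T\}.$$

Markov's inequality gives the classical bound $P_{\rm err}(\{\mathbf y\})\le2e^{-J_T(\mathbf y)}$.

Let $V=\sum_j\alpha_j^2(1-p_j)/p_j$. Bernstein's estimate states that $G(\theta)\le-\theta n\mu_B\varepsilon+\theta^2V/(2-2\theta M/3)$ when $0\le\theta M<3$. Taking $\theta=n\mu_B\varepsilon/(V+n\mu_B\varepsilon M/3)$ yields

$$J_3(\mathbf y)\ge J_{\rm Ber}(\mathbf y):=\min_{s=\pm1}\frac{n(\mu_B\varepsilon)^2}{2\big(\frac1n\sum_j\alpha_j^2\frac{1-p_j}{p_j}+\mu_B\varepsilon M/3\big)}.\tag{4}$$

A sign with $M=0$ contributes $+\infty$ to both sides. The two fractions in (4) are the exponents of [1, Theorem 1], except that $M$ ignores the indices with $p_j=1$ and that one constant must be corrected.

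**Remark 1.** The statement in [1] has $M/6$ in place of $M/3$, which is too strong. Take all $w_j=1$, let one percent of the values be $1$ and the rest $0$, and set $\varepsilon=0.01$ and $p_j=\xi$. By Cramér's theorem [21], the failure probability is $e^{-(c_\xi+o(1))k}$ as $n\to\infty$. Here $c_\xi\to1-e^{-\mathrm{kl}(0.02\|0.01)}<0.0040$ as $\xi\to0$. With $M/6$, every term of the bound would be below $e^{-0.0042k}$. We therefore compare with (4).

### B. General Error Probability Bound

**Theorem 1.** *Let $\mathbf p$ be any sampling pattern, and let $0<\mu\le1$, $T\ge1$ and $J>0$. Let $\mathcal Y\subseteq\mathbb R^d$ be any set on which $\mu_B(\mathbf y)\ge\mu$ and $J_T(\mathbf y)\ge J$. Put*

$$\kappa=1+\frac{J}{np_{\min}},\quad L=\log\frac2\mu,\quad \ell=\log\frac{2\kappa}{\mu\varepsilon},\quad H=\ell+d\log\Big(1+\frac{L\ell}d\Big).\tag{5}$$

*Then $H\le(1+L)\ell$ and*

$$P_{\rm err}(\mathcal Y)\le\exp\big\{-J+CT\sqrt{HJ}\big\}.\tag{6}$$

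*In particular, (6) holds with $T=3$ whenever $\mu_B\ge\mu$ and $J_{\rm Ber}\ge J$ on $\mathcal Y$.*

The proof is in Appendix A. The quantity $\kappa$ enters only through a logarithm, and it is bounded for ordinary patterns. For example, $\kappa\le3$ if $p_{\min}\ge\xi/2$ and $J\le k$.

**Remark 2.** The leading term of (6) is exact. Replace each reference patch by $r$ copies with the same sampling probability. Then $J$ is multiplied by $r$, while $T$ and $H$ do not change. Suppose that some patch attains $J$ at a stationary point of $G$. By Cramér's theorem, the failure probability at that patch alone is $e^{-rJ+o(r)}$. By (6), the failure probability over all of $\mathcal Y$ is at most $e^{-rJ+O(\sqrt r)}$.

The parameter $H$ is also of the right order.

**Proposition 1 (Necessity of the overhead).** *Let $\mu\le1/8$ and $\varepsilon\le1/200$. Let $m$ be a positive integer with*

$$m\le\min\Big\{d-1,\ \frac15\log\frac2\mu\,\log\frac2{\mu\varepsilon}\Big\}.$$

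*There are a reference set in $\mathbb R^d$, a uniform pattern with $k=4m$, and a set $\mathcal Y$ on which $\mu_B\ge\mu$ and $J_{\rm Ber}\ge m/20000$, such that*

$$P_{\rm err}(\mathcal Y)\ge1-2e^{-m/8}.$$

The proof is in Appendix B. Taking $J=m/20000$ gives $\kappa\le2$. Hence, for $d\ge L\ell$, no quantity of smaller order than $L\ell$ can replace $H$ in (6).

### C. Special Case: Uniform Sampling Patterns

Let $P^*(k,\mu,\varepsilon)$ be the supremum of $P_{\rm err}(\{\mathbf y:\mu_B(\mathbf y)\ge\mu\})$ over all dimensions and all reference sets of size $n\ge k$, with $p_j=k/n$. Define

$$K_\varepsilon=\min_{0\le\zeta\le1-\varepsilon}\mathrm{kl}(\zeta+\varepsilon\|\zeta),\qquad\psi(\varepsilon)=1-e^{-K_\varepsilon}.$$

For $\varepsilon\le1/3$, Pinsker's inequality and the choice $\zeta=(1-\varepsilon)/2$ give

$$2\varepsilon^2\le K_\varepsilon\le\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le(3\log2)\varepsilon^2<2.1\varepsilon^2.\tag{7}$$

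In particular, $\psi(\varepsilon)\ge2\varepsilon^2/(1+2\varepsilon^2)\ge\varepsilon^2$.

**Theorem 2 (Uniform sampling).** *Let $0<\varepsilon\le1/3$ and $0<\mu\le1$. If $J:=k\mu\psi(\varepsilon)\ge C$, then*

$$1-\exp\Big\{-\frac1\mu e^{-J-C\sqrt J}\Big\}\ \le\ P^*(k,\mu,\varepsilon)\ \le\ \frac{CJ^2}\mu e^{-J}.\tag{8}$$

*Consequently, the threshold $k^*=\inf\{k_0: P^*(k,\mu,\varepsilon)\le\delta\text{ for all }k\ge k_0\}$ satisfies*

$$k^*=(1+o(1))\,\frac{\log(1/(\mu\delta))}{\mu\,\psi(\varepsilon)}\qquad\text{as }\mu\delta\to0,\tag{9}$$

*uniformly in $\varepsilon\le1/3$ and $\delta\le1/2$. The lower bounds already hold for $d=1$.*

The proof is in Appendix C. The theorem improves the earlier bounds in three respects.

*1. The exponent.* The single-patch exponent of [1, Proposition 1] is $k\mu f(\varepsilon)$, where $f(\varepsilon)=\varepsilon^2/(2(1+\varepsilon)(1+7\varepsilon/6))$. We have $\psi(\varepsilon)>4f(\varepsilon)$, and $\psi$ cannot be increased.

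*2. The dimension.* The factor $d$ in (2) disappears. To leading order, the worst case over all dimensions occurs on the line.

*3. The average weight.* The dimension-free factor $1/\mu^2$ becomes $\log(1/\mu)/\mu$. By [8, Lemma 5.1] and Jensen's inequality, attention with centered keys in the unit ball and queries of norm at most $\rho$ has the form (1) with $\mu=e^{-\rho}$. For scalar values and $\rho\ge1$, the sample size $O(e^{2\rho}/\varepsilon^2)$ of [8] thus falls to $O(\rho e^\rho/\varepsilon^2)$.

## IV. Sampling Patterns for All Patches

### A. Design Formulation

Patterns in [1] are designed by making a single-patch exponent large. Theorem 1 turns any such design into one that serves a whole set of patches.

**Proposition 2 (Oversampling).** *Let $\mathbf p$ be a pattern with $k\ge1$, and suppose that $\mu_B\ge\mu$ and $J_{\rm Ber}\ge1$ on $\mathcal Y$. Define $H$ by (5) with $\kappa=2$. For $0<\delta<1$, put $r=C(H+\log(1/\delta))$. Then the pattern*

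$$p_j'=\min\{1,\ r(p_j+\xi)\}$$

*has expected sample size at most $2rk$ and satisfies $P_{\rm err}(\mathcal Y)\le\delta$.*

The proof is in Appendix D.

### B. Patterns from Bounds on the Weights

Write $W=n\mu_B(\mathbf y)$, and suppose that $w_j(\mathbf y)\le b_jW$ on $\mathcal Y$. Upper bounds on the weights of the kind used in [1], if valid throughout $\mathcal Y$, give such numbers after division by $n\mu$.

Take $p_j=\min\{1,10b_j/\varepsilon^2\}$. Since $|\alpha_j|\le2w_j$, we have $V\le0.4\varepsilon^2W^2$ and $M\le0.2\varepsilon^2W$, so $J_{\rm Ber}\ge1$. Also $k\ge1$, because $S:=\sum_jb_j\ge1$. By Proposition 2, a sample of expected size

$$O\Big(\frac S{\varepsilon^2}\Big(\log\frac2\mu\,\log\frac2{\mu\varepsilon}+\log\frac1\delta\Big)\Big)\tag{10}$$

suffices for all of $\mathcal Y$. The VC form of sensitivity sampling [7] has $d\log S$ in place of the product of logarithms.

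**Example 1.** Suppose that at every $\mathbf y\in\mathcal Y$, no weight exceeds a fixed multiple $A$ of the average weight. Then we may take $b_j=A/n$, so that $S=A$ and the pattern is uniform. The sample size (10) is polylogarithmic in $1/\mu$ and independent of $d$, far below the worst case (9).

## V. Conclusion

For every sampling pattern, one MCNLM sample serves a whole set of noisy patches with the same leading error exponent as the hardest single patch. The overhead is bounded independently of the dimension, and its order is optimal in high dimension. For uniform sampling, the worst-case sample size is given by (9). We have not optimized the absolute constants, and we do not determine the best form of $H$ when $d$ is much smaller than $L\ell$.

## Appendix

We repeatedly use the Gibbs variational inequality. For probability measures $\rho$ and $\pi$ and a $\rho$-integrable function $F$,

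$$\mathbb E_\rho F\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^F.\tag{11}$$

Lemmas 1–3 are stated and proved in Appendix E.

### A. Proof of Theorem 1

The bound on $H$ follows from $\log(1+x)\le x$.

Let $\mathcal B\subseteq\{0,1\}^n$ be the event that (3) holds for some $\mathbf y\in\mathcal Y$ and some sign. Put $D=-\log\Pr[\mathcal B]$. It suffices to prove $J-D\le CT\sqrt{HJ}$, so we may assume $D\le J$ and $H\le J$.

*Step 1: A tilt for each patch.* Fix $\mathbf y\in\mathcal Y$ and a sign $s$. Since $J_T(\mathbf y)\ge J$, there is a smallest $\theta>0$ with $G(\theta)=-J$. It satisfies $\theta M\le T$ and $G'(\theta)\le0$.

Direct differentiation gives $G'(0)=-n\mu_B\varepsilon$ and $|G'''|\le MG''$. Put $a_j=\theta\alpha_j/p_j$. Lemma 1 yields

$$\theta\le\Theta:=\frac{3TJ}{n\mu\varepsilon},\qquad\sum_ja_j^2p_j(1-p_j)=\theta^2G''(0)\le6T^2J.\tag{12}$$

Moreover, $|a_j|\le T$ whenever $p_j<1$.

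For each outcome in $\mathcal B$, choose a pair $(\mathbf y,s)$ satisfying (3). From now on $\mathbf y$ and $\mathbf a=(a_j)$ are functions of the outcome, and $\sum_ja_jI_j\ge0$.

*Step 2: Reduction to a martingale sum.* Let $\nu$ be the law of $(I_j)$ conditioned on $\mathcal B$. Define

$$q_j=\nu(I_j=1\mid I_1,\dots,I_{j-1}),\quad\Delta_j=I_j-q_j,\quad v_j=q_j(1-q_j),\quad R=\sum_j\mathrm{kl}(q_j\|p_j).$$

The relative entropy of $\nu$ with respect to the original product law is $D$. Hence $\mathbb E_\nu R=D$ by the chain rule. If $p_j=1$, then $\Delta_j=v_j=0$.

Applying (11) in each coordinate gives $\sum_ja_jq_j\le R+G(\theta)=R-J$. Therefore $\langle\mathbf a,\boldsymbol\Delta\rangle\ge J-R$, and

$$J-D\le\mathbb E_\nu\langle\mathbf a,\boldsymbol\Delta\rangle.\tag{13}$$

We also need a bound on $v_j$. The Hellinger inequality $(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2\le\mathrm{kl}(q\|p)$ implies $\sqrt{q(1-q)}\le\sqrt{p(1-p)}+\sqrt{2\,\mathrm{kl}(q\|p)}$. Thus

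$$v_j\le2p_j(1-p_j)+4\,\mathrm{kl}(q_j\|p_j).\tag{14}$$

The $\Delta_j$ are martingale differences under $\nu$, but $\mathbf a$ depends on the whole outcome. The remaining steps bound the effect of this dependence.

*Step 3: Centers and coefficients.* If $\mu_B(\mathbf y)\ge\mu$, then at least $n\mu/2$ weights are at least $\mu/2$. The corresponding reference patches lie within distance $\sqrt{2L}$ of $\mathbf y$. A subset of $\mathcal Y$ with pairwise distances greater than $2\sqrt{2L}$ therefore has at most $2/\mu$ elements. Fix a maximal such subset $\mathcal C$. Every $\mathbf y\in\mathcal Y$ has a center $\mathbf c\in\mathcal C$ with

$$\|\mathbf y-\mathbf c\|^2\le8L.$$

Put $\omega=e^{-\ell}$, so that $\omega\le\mu/2=e^{-L}$. Let $\Gamma$ be a square grid subdividing $[-2\Theta,2\Theta]^2$, with spacing at most $\Theta\omega^5$ and at most $25\omega^{-10}$ points. Since $\ell\ge\log2$,

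$$\log(|\mathcal C|\,|\Gamma|)\le16\ell.\tag{15}$$

We can write

$$a_j=\frac{(\beta_1^*x_j+\beta_2^*)\,w_j\,e^{\|\mathbf y-\mathbf c\|^2/2}}{p_j},\qquad\boldsymbol\beta^*=\theta e^{-\|\mathbf y-\mathbf c\|^2/2}\,(s,\,-sz-\varepsilon).$$

The point $\boldsymbol\beta^*$ lies in a cell of $\Gamma$, and $\langle\mathbf a,\boldsymbol\Delta\rangle$ is linear in $\boldsymbol\beta^*$. Replacing $\boldsymbol\beta^*$ by a suitable corner $\boldsymbol\beta$ of that cell therefore gives a vector $\hat{\mathbf a}$ with

$$\langle\hat{\mathbf a},\boldsymbol\Delta\rangle\ge\langle\mathbf a,\boldsymbol\Delta\rangle.\tag{16}$$

Let $f_j=2\Theta\omega/p_j=3TJ/(\kappa np_j)$. Using $e^{\|\mathbf y-\mathbf c\|^2/2}\le\omega^{-4}$, $|\alpha_j|\le2w_j$ and the definition of $\kappa$, we obtain

$$|\hat a_j-a_j|\le f_jw_j,\qquad|a_j|\le\frac{f_jw_j}\omega,\qquad f_j\le3T,\qquad\sum_jp_jf_j^2\le9T^2J.\tag{17}$$

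*Step 4: Gaussian perturbation.* Set $\sigma^2=1/(24\ell)$. For $(\mathbf c,\boldsymbol\beta,\boldsymbol\eta)\in\mathcal C\times\Gamma\times\mathbb R^d$, define

$$u_j=\frac{\beta_1x_j+\beta_2}{p_j}\exp\Big\{\langle\boldsymbol\eta,\mathbf x_j-\mathbf c\rangle-\frac{1+\sigma^2}2\|\mathbf x_j-\mathbf c\|^2\Big\}.$$

We use two laws on these triples.

- Under $\pi$, the pair $(\mathbf c,\boldsymbol\beta)$ is uniform, and independently $\boldsymbol\eta\sim\mathcal N(0,(\sigma^2+8L/d)\,\mathrm{Id})$. This law does not depend on the outcome.
- Under $\rho$, the pair $(\mathbf c,\boldsymbol\beta)$ is the one chosen in Step 3, and $\boldsymbol\eta\sim\mathcal N(\mathbf y-\mathbf c,\sigma^2\mathrm{Id})$.

The formula for Gaussian relative entropy, together with (15) and $\|\mathbf y-\mathbf c\|^2\le8L$, gives

$$\mathrm{KL}(\rho\|\pi)\le16\ell+\frac d2\log\Big(1+\frac{192L\ell}d\Big)\le96H.\tag{18}$$

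Expanding $\|\mathbf y-\mathbf x_j\|^2$ about $\mathbf c$ shows that, under $\rho$,

$$u_j=\hat a_j\,e^{t_jg_j-t_j^2/2},\qquad t_j=\sigma\|\mathbf x_j-\mathbf c\|,$$

where each $g_j$ is standard normal. We will use only these marginal laws.

Since $\|\mathbf x_j-\mathbf c\|^2\le4\log(1/w_j)+16L$ and $L\le\ell$, we have $e^{3t_j^2}\le e^2w_j^{-1/(2\ell)}$. It follows that

$$|\hat a_j|\,e^{3t_j^2}\le25(|a_j|+f_j).\tag{19}$$

Indeed, if $w_j\ge\omega$, then $e^{3t_j^2}\le e^{5/2}$ and $|\hat a_j|\le|a_j|+f_j$. If $w_j<\omega$, then $|\hat a_j|\le2f_jw_j/\omega$ by (17). As $1/(2\ell)<1$, the left side of (19) is then at most $2e^2f_j\omega^{-1/(2\ell)}=2e^{5/2}f_j\le25f_j$.

In particular, the left side of (19) is at most $100T$ when $p_j<1$.

*Step 5: Bounding the martingale sum.* Let $\varphi(x)=\log(1+x+x^2)$, and let $c_0$ be the constant of Lemma 2. Put

$$\lambda=\frac{c_0}{100T}\sqrt{\frac HJ}\le\frac{c_0}{100T},\qquad F=\sum_j\big(\varphi(\lambda u_j\Delta_j)-\lambda^2u_j^2v_j\big).$$

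Fix $(\mathbf c,\boldsymbol\beta,\boldsymbol\eta)$. Given $I_1,\dots,I_{j-1}$, the $j$th factor of $e^F$ has conditional $\nu$-mean

$$(1+\lambda^2u_j^2v_j)\,e^{-\lambda^2u_j^2v_j}\le1.$$

Hence $\mathbb E_\nu e^F\le1$. By Fubini's theorem and Jensen's inequality, $\mathbb E_\nu\log\mathbb E_\pi e^F\le0$.

Now fix the outcome. Since $|\Delta_j|\le1$, and $\Delta_j=0$ when $p_j=1$, inequality (19) allows us to apply Lemma 2. This gives

$$\mathbb E_\rho\varphi(\lambda u_j\Delta_j)\ge\lambda\hat a_j\Delta_j.$$

Also $\mathbb E_\rho u_j^2=\hat a_j^2e^{t_j^2}\le625(|a_j|+f_j)^2$. By (12), (14) and (17),

$$\sum_{j:\,p_j<1}(|a_j|+f_j)^2v_j\le60T^2J+64T^2R.$$

Combining these estimates with (11), (16) and (18), we obtain

$$\lambda\langle\mathbf a,\boldsymbol\Delta\rangle\le C\lambda^2T^2(J+R)+96H+\log\mathbb E_\pi e^F.$$

Take the expectation under $\nu$. Using (13) and $\mathbb E_\nu R=D\le J$, we conclude that

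$$J-D\le C\Big(\lambda T^2J+\frac H\lambda\Big)\le CT\sqrt{HJ}.\qquad\blacksquare$$

### B. Proof of Proposition 1

Let $L=\log(2/\mu)$, $\tau=65\varepsilon$ and $r^2=L/2+2\log(1/\tau)$. Since $\varepsilon\le1/200$, we have $e\tau\le1$ and $r^2\ge0.4\log(2/(\mu\varepsilon))$. Hence $m/(2r^2)\le L/4$.

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$ and an integer $N\ge2$. The reference set consists of:

- $2mN$ patches at $\sqrt{L/2}\,\mathbf e_0$, with value $1/2$;
- for each $1\le i\le m$, $2N$ patches at $r\mathbf e_i$, half with value $1$ and half with value $0$.

Let $\xi=1/N$, so that $k=4m$. Let $\mathcal Y$ consist of the patches $\mathbf y_\chi=r^{-1}\sum_{i=1}^m\chi_i\mathbf e_i$ with $\chi\in\{-1,1\}^m$.

*The single-patch exponents.* At $\mathbf y_\chi$, each patch of the first kind has weight

$$w_0=e^{-L/4-m/(2r^2)}\ge\sqrt{\mu/2}.$$

Each patch at $r\mathbf e_i$ has weight $w_0\tau e^{\chi_i}\le w_0$. Therefore $z=1/2$, $\mu_B\ge w_0/2\ge\mu$, and $|\alpha_j|\le90\varepsilon w_0\le180\varepsilon\mu_B$. Substitution in (4) gives

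$$J_{\rm Ber}\ge\frac k{2(180^2+60)}\ge\frac m{20000}.$$

*Failure at some patch.* Let $D_i$ be the number of sampled ones minus the number of sampled zeros at $r\mathbf e_i$. These variables are independent. No atom of the binomial law with parameters $(N,1/N)$ exceeds $1/2$, so $\Pr[D_i\ne0]\ge1/2$.

By the Hoeffding and Chernoff bounds, with probability at least $1-e^{-m/8}-e^{-4m/3}$, we have $\sum_i|D_i|\ge m/4$ and the sample has at most $8m$ elements. On this event,

$$Z(\mathbf y_\chi)-\frac12=\frac{(\tau/2)\sum_ie^{\chi_i}D_i}{\sum_jI_jw_j/w_0},$$

and the denominator lies in $(0,8m]$.

Choose $\chi$ with $\chi_iD_i=|D_i|$. The numerators for $\chi$ and $-\chi$ differ by $\tau\sinh(1)\sum_i|D_i|\ge\tau m/4$. At one of these two patches, the error is therefore at least $\tau/64>\varepsilon$. $\blacksquare$

### C. Proof of Theorem 2

*Step 1: One affine tilt, all patches.* Let $b$ be an affine function with $|b|\le19\varepsilon$ on $[0,1]$. Define

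$$X_j=b(x_j)I_j-\xi(e^{b(x_j)}-1),\qquad F_b(\mathbf y)=\sum_jw_j(\mathbf y)X_j.$$

The $X_j$ are independent, and they satisfy $\mathbb Ee^{X_j}\le1$ and $0\le-\mathbb EX_j\le C\xi\varepsilon^2$.

The kernel $e^{-\|\mathbf x-\mathbf y\|^2/4}$ is positive definite, so it equals $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ for unit vectors $\Phi(\cdot)$ in a Hilbert space. Let $P_j$ be the orthogonal projection onto $\Phi(\mathbf x_j)$. Then $w_j(\mathbf y)=\langle\Phi(\mathbf y),P_j\Phi(\mathbf y)\rangle$.

Regard $Q=\sum_jX_jP_j$ as a symmetric matrix on the span of the $\Phi(\mathbf x_j)$. The projection of $\Phi(\mathbf y)$ onto this span has norm at most one, so

$$\sup_{\mathbf y}F_b(\mathbf y)\le\max\{\lambda_{\max}(Q),0\}.$$

We have $\mathbb Ee^{X_jP_j}=\mathrm{Id}+(\mathbb Ee^{X_j}-1)P_j\preceq\mathrm{Id}$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, applied to one summand at a time, gives $\mathbb E\operatorname{tr}e^Q\le\operatorname{tr}\mathrm{Id}$. Consequently,

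$$\mathbb E\operatorname{tr}(e^Q-\mathrm{Id}-Q)\le-\sum_j\mathbb EX_j\le Ck\varepsilon^2\le\frac{CJ}\mu.$$

The function $e^u-1-u$ is nonnegative, and it increases for $u>0$. By Markov's inequality,

$$\Pr\Big[\sup_{\mathbf y}F_b(\mathbf y)\ge u\Big]\le\frac{CJ}{\mu(e^u-1-u)}\qquad(u>0).\tag{20}$$

*Step 2: The upper bound.* Subdivide $[-19\varepsilon,19\varepsilon]$ with spacing at most $h=(k\mu)^{-1/2}$, using at most $38\varepsilon/h+2\le40\sqrt J$ points. Let $\mathcal A$ be the set of affine functions whose values at $0$ and $1$ are grid points. Then $|\mathcal A|\le1600J$.

Suppose that the sample fails at a patch $\mathbf y$ with $\mu_B(\mathbf y)\ge\mu$, and let $s$ satisfy (3). Put $\zeta=z$ if $s=1$, and $\zeta=1-z$ otherwise. Take $g_\zeta$ and $\theta\le14\varepsilon$ from Lemma 3, and let $b(x)=\theta(s(x-z)-\varepsilon)$.

Then $|b|\le19\varepsilon$ on $[0,1]$, and $\sum_jw_jb(x_j)I_j\ge0$ by (3). By convexity of the exponential,

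$$\sum_jw_j(e^{b(x_j)}-1)\le n\mu_B(e^{g_\zeta(\theta)}-1)\le-n\mu_B\psi(\varepsilon).$$

Thus $F_b(\mathbf y)\ge k\mu_B\psi(\varepsilon)$.

Round $b(0)$ and $b(1)$ at random to adjacent grid points, without bias. The resulting $\tilde b\in\mathcal A$ has mean $b$ and satisfies $|\tilde b-b|\le h$ on $[0,1]$. By Taylor's theorem, the mean of $e^{\tilde b(x)}$ is at most $e^{b(x)}+C_1h^2$, where $C_1=e^7/2$. For $J\ge C_1$, the mean of $F_{\tilde b}(\mathbf y)$ over the rounding is therefore at least

$$k\mu_B\big(\psi(\varepsilon)-C_1h^2\big)=\frac{\mu_B}\mu(J-C_1)\ge J-C_1.$$

So failure implies $\sup_{\mathbf y}F_{\tilde b}(\mathbf y)\ge J-C_1$ for some $\tilde b\in\mathcal A$. Summing (20) over $\mathcal A$ proves the upper bound in (8).

*Step 3: A Poisson lower bound.* Let $\zeta$ attain $K_\varepsilon$, and put $t=\zeta+\varepsilon$. Let $\theta\le14\varepsilon$ be the stationary point of $g_\zeta$ given by Lemma 3. Take independent Poisson variables $N_1$ and $N_0$ with means $k\mu\zeta$ and $k\mu(1-\zeta)$, and put $U=(1-t)N_1-tN_0$. Then

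$$\log\mathbb Ee^{\theta U}=k\mu(e^{g_\zeta(\theta)}-1)=-J.$$

Under the law with density $e^{\theta U+J}$, the counts are independent Poisson variables with means $k\mu e^{-K_\varepsilon}t$ and $k\mu e^{-K_\varepsilon}(1-t)$. Under this law $U$ has mean zero and variance $v=k\mu e^{-K_\varepsilon}t(1-t)$.

Since $|g_\zeta'''|\le g_\zeta''$ and $g_\zeta''(\theta)=t(1-t)$,

$$\varepsilon=\int_0^\theta g_\zeta''\le\theta e^\theta\,t(1-t)\le14e^5\varepsilon\,t(1-t).$$

Hence $v\ge k\mu/C\ge J/C$. Also $\theta\sqrt v\le7\varepsilon\sqrt{k\mu}\le7\sqrt J$.

The variable $U$ is compound Poisson with jumps of size at most one. By the Berry–Esseen theorem, the tilted distribution function of $U/\sqrt v$ is within $C/\sqrt v$ of the standard normal one. For large $J$, the event $0<U\le\sqrt v$ thus has tilted probability at least $1/4$. Undoing the tilt gives

$$\Pr[U>0]\ge\tfrac14e^{-J-7\sqrt J}.\tag{21}$$

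*Step 4: Independent clusters.* Let $m=\lfloor1/\mu\rfloor\ge1/(2\mu)$, and let $n=\lfloor N/\mu\rfloor$ for a large integer $N$. Put $N$ reference patches at each of the points $N,2N,\dots,mN$ of the real line, and put the remaining patches at $0$. In each of the $m$ clusters, give $\lfloor\zeta N\rfloor$ patches the value $1$. All other values are $0$.

At each of the $m$ cluster locations, $\mu_B\ge N/n\ge\mu$. The weights from outside that cluster sum to at most $ne^{-N^2/2}$, which tends to zero. In particular, $z\to\zeta$ there as $N\to\infty$.

The numbers of sampled ones and zeros in the clusters converge in law to $m$ independent copies of $(N_1,N_0)$. The condition $U>0$ means $N_1/(N_0+N_1)>\zeta+\varepsilon$. So any fixed array of counts with $U>0$ in some cluster causes failure for all large $N$. By Fatou's lemma,

$$P^*\ge1-(1-\Pr[U>0])^m\ge1-e^{-m\Pr[U>0]}.$$

Together with (21), this proves the lower bound in (8).

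*Step 5: The threshold.* Let $\Lambda=\log(1/(\mu\delta))$ be large, and let $C$ be the constant in (8). If $J\ge\Lambda+3\log\Lambda$, the upper bound is at most $\delta$. If $J=\Lambda-(C+1)\sqrt\Lambda$, the lower bound is at least $1-e^{-2\delta}$, which exceeds $\delta$ for $\delta\le1/2$. This proves (9). $\blacksquare$

### D. Proof of Proposition 2

The bound on the sample size is immediate. If $r\xi\ge1$, then every $p_j'$ equals $1$ and there is no error.

Otherwise $np'_{\min}\ge rk\ge r$. Whenever $p_j'<1$, we have $p_j<1$ and $p_j'\ge rp_j$. Thus $V$ and $M$ both shrink by a factor of at least $r$, and the new pattern has $J_{\rm Ber}\ge r$ on $\mathcal Y$.

Apply Theorem 1 with $J=r$ and $T=3$, noting that $\kappa\le2$. If the constant in the definition of $r$ is large enough, the bound (6) is at most $e^{-r/2}\le\delta$. $\blacksquare$

### E. Auxiliary Results

The first lemma is a self-concordance estimate of the kind used in [22].

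**Lemma 1.** *Let $g$ be smooth and convex, with $g(0)=0$, $g'(0)=-\gamma<0$ and $|g'''|\le Mg''$. If $\theta>0$ and $g'(\theta)\le0$, then*

$$\gamma\theta\le(2+M\theta)(-g(\theta)),\qquad\theta^2g''(0)\le(1+M\theta)\gamma\theta.$$

*Proof.* We may assume $M>0$, since the case $M=0$ follows by letting $M\downarrow0$.

Let $u(x)=(1-e^{-Mx})/M$. As a function of $u$, the quantity $-g'$ has derivative $-e^{Mx}g''(x)$, which is nonincreasing. So $-g'$ is concave in $u$. Since $-g'(\theta)\ge0$,

$$-g'(x)\ge\gamma\big(1-u(x)/u(\theta)\big)\qquad(0\le x\le\theta),$$

with equality at $x=0$. Comparing derivatives at $0$ gives $g''(0)\le\gamma/u(\theta)\le\gamma(1+M\theta)/\theta$. Integrating, and using $e^x-1\ge x+x^2/2$, gives

$$-g(\theta)\ge\gamma\Big(\frac1M-\frac\theta{e^{M\theta}-1}\Big)\ge\frac{\gamma\theta}{2+M\theta}.\qquad\blacksquare$$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $U=xe^{tg-t^2/2}$, where $g$ is standard normal and $|x|e^{3t^2}\le c_0$. Then $\mathbb E\log(1+U+U^2)\ge x$.*

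*Proof.* For a large enough constant $C_0$ and all real $u$,

$$\log(1+u+u^2)\ge u+u^2/4-C_0u^4.$$

Near zero this holds because the left side is $u+u^2/2+O(u^3)$. Away from zero it holds because the left side is at least $\log(3/4)$.

Now $\mathbb EU=x$, $\mathbb EU^2=x^2e^{t^2}$ and $\mathbb EU^4=x^4e^{6t^2}\le c_0^2\,\mathbb EU^2$. It suffices to take $c_0^2=1/(4C_0)$. $\blacksquare$

**Lemma 3.** *Let $0<\varepsilon\le1/3$ and $\zeta\in[0,1]$, and define*

$$g_\zeta(\theta)=\log(1-\zeta+\zeta e^\theta)-\theta(\zeta+\varepsilon).$$

*Then $g_\zeta(\theta)\le-K_\varepsilon$ for some $\theta\in(0,14\varepsilon]$. If $\zeta$ attains $K_\varepsilon$, then $\theta$ can be chosen with $g_\zeta'(\theta)=0$ and $g_\zeta(\theta)=-K_\varepsilon$.*

*Proof.* We have $g_\zeta'(0)=-\varepsilon$ and $|g_\zeta'''|\le g_\zeta''$.

If $g_\zeta'(14\varepsilon)\ge0$, there is a stationary point $\theta\in(0,14\varepsilon]$. At that point, $g_\zeta(\theta)=-\mathrm{kl}(\zeta+\varepsilon\|\zeta)\le-K_\varepsilon$.

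Otherwise Lemma 1 and (7) give

$$-g_\zeta(14\varepsilon)\ge\frac{14\varepsilon^2}{2+14\varepsilon}\ge2.1\varepsilon^2>K_\varepsilon.$$

If $\zeta$ attains $K_\varepsilon$, then $g_\zeta\ge-K_\varepsilon$ everywhere by (11), so only the first case can occur. $\blacksquare$
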